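# Filling convex bodies with lexicographic derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

For scalar-valued lexicographically smooth functions, Khan showed that the Rubinov subdifferential lies between the lexicographic subdifferential and its closed convex hull. This article determines every convex set that occurs as either subdifferential of such a function. A nonempty convex set is a lexicographic subdifferential exactly when it is a point or a bounded analytic set of dimension at least three. It is a Rubinov subdifferential exactly when it is compact or a bounded analytic set of dimension at least three. In particular, for $n\ge3$, every convex body in $\mathbb R^n$ is shown to be the gradient image of a positively homogeneous function that is $C^{1,\alpha}$ away from the origin for all $\alpha<1-2/n$. This is impossible for $\alpha>1-2/n$, by a sharp bound on Hausdorff dimension, and it is also impossible for differences of sublinear functions.

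Keywords: nonsmooth analysis, lexicographic derivative, Rubinov subdifferential, hedgehog

2020 MSC: 49J52, 26B05, 52A30, 28A78

## 1. Introduction

Nesterov's *lexicographic (L-)subdifferential* $\partial_{\rm L}f(x)$ [1] and the *Rubinov subdifferential* $\partial_{\rm R}f(x)$ of Baier, Farkhi, and Roshchina [2, 3] are both built from iterated directional derivatives. Khan [4] proved that, among scalar-valued locally Lipschitz functions, the two constructions apply to the same class, and that

$$\partial_{\rm L}f(x)\subset\partial_{\rm R}f(x)\subset\operatorname{cl}\operatorname{conv}\partial_{\rm L}f(x).\tag{1}$$

As noted in [4], equality on the right is tied to convexity of the Rubinov subdifferential. This article asks when the sets in (1) can be convex, and which convex sets they can be.

Familiar examples suggest a simple answer. If $f'(x;\cdot)$ is smooth away from the origin, then $\partial_{\rm L}f(x)$ is the envelope of a family of hyperplanes, and has no volume. One might therefore hope to supplement (1) with two statements:

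- $\partial_{\rm L}f(x)$ is convex only if $f$ is differentiable at $x$;
- $\partial_{\rm R}f(x)$ is convex only if $f'(x;\cdot)$ is convex or concave.

Both statements are proved here for L-smooth functions of at most two variables, for quasidifferentiable L-smooth functions, and for L-smooth functions on $\mathbb R^n$ whose directional derivative is $C^{1,\alpha}$ away from the origin with $\alpha>1-2/n$. The main construction shows that both fail for every $n\ge3$ and every $\alpha<1-2/n$: all three sets in (1) can equal any prescribed convex body, while the Fréchet subdifferential and superdifferential are empty. A version for analytic sets yields a complete list of the convex L-subdifferentials and convex Rubinov subdifferentials of L-smooth functions. For example, a solid three-dimensional ball is an L-subdifferential, but a disk or a nondegenerate segment never is. Whether a convex body can be filled at the exponent $\alpha=1-2/n$ itself is not decided.

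The closest earlier work concerns gradient ranges of bump functions, which can be convex bodies and more general sets; see Borwein et al. [5] and Gaspari [6]. The idea of nesting bumps that are affine on smaller regions, and of indexing them by a tree to obtain analytic sets, comes from that literature. Daniilidis, Deville, and Tapia-García [7] realize all convex bodies as limiting subdifferentials of one differentiable function, whose L-subdifferentials are necessarily singletons. The difficulty here is that a directional derivative $h$ is positively homogeneous. Its gradient depends on only $n-1$ variables, and at each $y$ it is confined to the hyperplane $\{a:\langle a,y\rangle=h(y)\}$.

Gradient images of homogeneous functions are the *hedgehogs* of Langevin, Levitt, and Rosenberg [8]. Fractal and otherwise irregular hedgehogs were found by Martinez-Maure [9] and Schneider [10]. In that language, this article shows that every solid convex body of dimension at least three is a hedgehog with a $C^1$ support function. The quasidifferentiable case is deduced from an estimate of Fu, Pokorný, and Rataj [11].

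Section 2 collects definitions. Section 3 presents the construction, the dimension bound, and the classification, in that order, and Section 4 concludes.

## 2. Mathematical background

The closed Euclidean unit ball and the unit sphere of $\mathbb R^n$ are denoted by $\mathbb B$ and $\mathcal S$. A *cap* is a set $D(u,r):=\{y\in\mathcal S:\|y-u\|<r\}$ with $u\in\mathcal S$. A *convex body* is a compact convex set with nonempty interior. The *dimension* of a set is that of its affine hull, and $\dim_{\rm H}$ denotes Hausdorff dimension. The support function of $U$ is $\sigma_U$, and $\mathbb N:=\{1,2,\dots\}$.

*Homogeneous* means positively homogeneous of degree one. For $0<\alpha\le1$, a homogeneous function is *of class $C^{1,\alpha}$* if it is differentiable away from $0$ and its gradient is $\alpha$-Hölder continuous on $\mathcal S$.

A nonempty set is *analytic* if it is a continuous image of $\mathbb N^{\mathbb N}$. Borel sets are analytic, as are projections and countable unions of analytic sets. Every uncountable Polish space has an analytic subset that is not Borel [12, Section 14].

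### 2.1. Lexicographic subdifferentials

Given a homogeneous Lipschitz function $h$ and a finite list $M$ of vectors, define $h_\emptyset:=h$ and $h_{(M,m)}:=(h_M)'(m;\cdot)$ whenever these directional derivatives exist. Each $h_M$ is homogeneous and inherits the Lipschitz bound of $h$.

**Definition 1 (from [1]).** Let $f$ be real-valued and Lipschitz near $x\in\mathbb R^n$. It is *L-smooth* at $x$ if $h:=f'(x;\cdot)$ and all the functions $h_M$ exist. In this case $h_M$ is linear whenever $M$ spans $\mathbb R^n$, and $\partial_{\rm L}f(x)$ is the set of gradients of these linear functions.

By homogeneity, $h_M(z+z')=h_M(z)+h_M(z')$ for $z'\in\operatorname{span}M$. The Gram–Schmidt process, with dependent vectors discarded, therefore replaces $M$ by an orthonormal list without changing $h_M$; see [1].

### 2.2. Rubinov subdifferentials

For a homogeneous function $h$, let

$$F(h):=\{a:\langle a,\cdot\rangle\le h\}\cup\{a:\langle a,\cdot\rangle\ge h\}.$$

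For $h=f'(x;\cdot)$ as above, the two parts are the Fréchet subdifferential and superdifferential of $f$ at $x$. They are closed and convex, and both are nonempty only if $h$ is linear. By the equivalence proved in [4], the following definition applies to every L-smooth function.

**Definition 2 (adapted from [2, 3, 4]).** Let $f$ be L-smooth at $x\in\mathbb R^n$, with $h:=f'(x;\cdot)$. If $n=1$, then $\partial_{\rm R}f(x):=F(h)$. If $n>1$, then

$$\partial_{\rm R}f(x):=F(h)\cup\bigcup_{\ell\in\mathcal S}\big(h(\ell)\ell+\Pi_\ell^{\rm T}\,\partial_{\rm R}f_\ell(0)\big),$$

where the rows of $\Pi_\ell$ form an orthonormal basis of $\ell^\perp$ and $f_\ell(z):=h(\ell+\Pi_\ell^{\rm T}z)$.

Both subdifferentials of $f$ at $x$ coincide with those of $h$ at $0$. The function $f$ is *quasidifferentiable* at $x$ if $h$ is a difference of two sublinear functions.

## 3. Main results

### 3.1. Filling convex bodies

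The following theorem is the main construction. Its proof closes this subsection.

**Theorem 3.1.** *Let $n\ge3$, let $K\subset\mathbb R^n$ be a convex body, and let $A$ be an analytic set with $\operatorname{int}K\subset A\subset K$. There is a homogeneous Lipschitz function $f:\mathbb R^n\to\mathbb R$, differentiable away from $0$ and L-smooth at $0$, for which $F(f)=\emptyset$ and*

$$\partial_{\rm L}f(0)=\partial_{\rm R}f(0)=\nabla f(\mathcal S)=A.$$

*If $A=K$, then $f$ can be chosen to be of class $C^{1,\alpha}$ for every $\alpha\in(0,1-2/n)$.*

**Corollary 3.2.** *For $n\ge3$, the sets $\partial_{\rm L}f(0)$, $\partial_{\rm R}f(0)$, and $\operatorname{conv}\partial_{\rm L}f(0)$ can all equal the open unit ball. They can also all equal one set that is not Borel.*

*Proof.* The union of $\operatorname{int}\mathbb B$ with any analytic subset of $\mathcal S$ is convex and analytic. ∎

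The preprint version of [4] treats $\operatorname{conv}\partial_{\rm L}f(x)$ as closed, whereas the published result has the form (1). Corollary 3.2 shows that this hull need not even be Borel.

Three lemmas are needed. The first merely unwinds the definitions.

**Lemma 3.3.** *Let $h:\mathbb R^n\to\mathbb R$ be homogeneous and Lipschitz.*

*(a) If $h$ is L-smooth at $0$, then $\partial_{\rm R}h(0)=\bigcup_MF(h_M)$, the union being over all finite lists, including the empty one.*

*(b) Suppose that $h=\langle b,\cdot\rangle+g\circ P$, where the matrix $P$ has orthonormal rows. Then $h$ is L-smooth at $0$ if and only if $g$ is, and in this case $\partial_{\rm L}h(0)=b+P^{\rm T}\partial_{\rm L}g(0)$ and $\partial_{\rm R}h(0)=b+P^{\rm T}\partial_{\rm R}g(0)$.*

*(c) If $h$ is differentiable away from $0$, then it is L-smooth at $0$, with $\partial_{\rm L}h(0)=\nabla h(\mathcal S)$ and $\partial_{\rm R}h(0)=F(h)\cup\nabla h(\mathcal S)$.*

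*Proof.* In the situation of (b), $h_M$ exists exactly when $g_{PM}$ does, and

$$h_M=\langle b,\cdot\rangle+g_{PM}\circ P,\qquad F(h_M)=b+P^{\rm T}F(g_{PM}).\tag{2}$$

The second identity holds because a linear minorant or majorant of $g_{PM}\circ P$ vanishes on $\ker P$.

For $n=1$, the set $F(h)$ is the interval between the two slopes of $h$, which gives (a). For $n>1$ and $\ell\in\mathcal S$, one has $h_{(\ell)}=h(\ell)\langle\ell,\cdot\rangle+q\circ\Pi_\ell$, where $q$ is the directional derivative at $0$ of $z\mapsto h(\ell+\Pi_\ell^{\rm T}z)$. By (2) and induction on $n$, the term indexed by $\ell$ in Definition 2 is the union of the sets $F(h_M)$ over lists beginning with $\ell$. This proves (a), and (b) follows from (2). In (c), $h_M=\langle\nabla h(\ell),\cdot\rangle$ whenever $M$ begins with $\ell\in\mathcal S$. ∎

The second lemma supplies homogeneous bumps whose gradients approach a prescribed vector through a cone. This keeps the construction inside $K$, even near corners.

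**Lemma 3.4.** *Let $0<\kappa\le1/4$ and $\theta:=\kappa/50$. There is $C_1=C_1(n,\kappa)$ such that, for any $u\in\mathcal S$, $v\in2\mathbb B\cap u^\perp$, and $\rho\in(0,1]$, some homogeneous function $\Phi$, smooth away from $0$, satisfies:*

*(a) $\Phi=\langle v,\cdot\rangle$ on $D(u,\theta\rho)$, and $\Phi=0$ on $\mathcal S\setminus D(u,\rho/3)$;*

*(b) $\nabla\Phi(\mathcal S)\subset\operatorname{conv}(\{v\}\cup\kappa\mathbb B)+\rho\mathbb B$;*

*(c) $\nabla\Phi$ is $(C_1/\rho)$-Lipschitz on $\mathcal S$.*

*Proof.* On $u^\perp$, set

$$\beta(z):=\kappa\max\{0,\tfrac14-\|z\|\},\qquad p(z):=\max\{-\beta(z),\min\{\langle v,z\rangle,\beta(z)\}\}.$$

Then $p(z)=\langle v,z\rangle$ for $\|z\|\le\kappa/12$, and $\nabla p\in\{v\}\cup\kappa\mathbb B$ almost everywhere. Let $\varphi$ be the convolution of $p$ with a fixed nonnegative radial mollifier of radius $\kappa/24$. It equals $\langle v,z\rangle$ for $\|z\|\le\kappa/24$ and has compact support in $\{\|z\|<1/3\}$. Moreover, $|\varphi|\le\kappa/4$, $\nabla\varphi\in\operatorname{conv}(\{v\}\cup\kappa\mathbb B)$, and the Hessian of $\varphi$ is bounded in terms of $n$ and $\kappa$.

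Define $\Phi(z+tu):=\rho t\,\varphi(z/(\rho t))$ for $t>0$, and $\Phi:=0$ elsewhere. With $\zeta:=z/(\rho t)$,

$$\nabla\Phi(z+tu)=\nabla\varphi(\zeta)+\rho\big(\varphi(\zeta)-\langle\zeta,\nabla\varphi(\zeta)\rangle\big)u.$$

The expression in parentheses has absolute value at most $\kappa/4+2/3<1$, which gives (b). On $\mathcal S\cap\{t>0\}$, the distance to $u$ is at most $\|z\|/t=\rho\|\zeta\|$, so $\Phi$ vanishes outside $D(u,\rho/3)$. On that cap $t\ge1/2$, which gives (c). On $D(u,\theta\rho)$ one has $\|\zeta\|\le2\theta<\kappa/24$, which completes (a). ∎

The third lemma places disjoint caps so that every small piece of every great sphere passes almost through the center of a cap carrying a suitable vector. It is the source of both the restriction $n\ge3$ and the exponent $1-2/n$.

**Lemma 3.5.** *For $n\ge3$, there is $C_2=C_2(n)$ with the following property. Suppose that $0<\rho\le\delta\le1/2$, $0<R\le1$, and*

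$$\delta^n(R/\rho)^{n-2}\ge C_2\log(1/\rho).\tag{3}$$

*Then there is a finite family of pairs $(u,v)$, with $u\in\mathcal S$, $v\in2\mathbb B\cap u^\perp$, and pairwise disjoint caps $D(u,\rho)$, such that for all orthogonal $y,e\in\mathcal S$ and all $t\in[-2,2]$, some pair satisfies*

$$D(u,\rho)\subset D(y,R),\qquad|\langle e,u\rangle|\le\delta\rho,\qquad\|v-te\|\le\delta.\tag{4}$$

*Proof.* Here $c$ and $C$ denote positive constants that depend only on $n$, and not on $C_2$. If $C_2$ is large, then (3) forces $\rho\le R/4$.

Take a Poisson process of pairs with the following intensity $\mu$. The marginal of $u$ is $\rho^{1-n}$ times surface measure, and, given $u$, the vector $v$ is uniformly distributed on $2\mathbb B\cap u^\perp$. Retain a pair $(u,v)$ if no other pair $(u',v')$ has $\|u-u'\|<2\rho$; this is Matérn's thinning [13]. The retained caps are disjoint.

Fix a triple $(y,e,t)$. Since $\mathcal S\cap e^\perp$ is an $(n-2)$-dimensional sphere, $D(y,R/4)\cap e^\perp$ contains at least $c(R/\rho)^{n-2}$ points $y_j$ at mutual distances at least $6\rho$. Let $W_j$ be the set of pairs with

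$$u\in D(y_j,\rho),\qquad|\langle e,u\rangle|\le\delta\rho/4,\qquad\|v-te\|\le\delta/2.$$

The first two conditions define a set of surface measure at least $c\delta\rho^{n-1}$. For each such $u$, the projection of $te$ onto $u^\perp$ lies in $2\mathbb B$ and within $\delta/4$ of $te$. The third condition then has probability at least $c\delta^{n-1}$, and so $\mu(W_j)\ge c\delta^n$.

Let $E_j$ be the event that exactly one pair has $u\in D(y_j,3\rho)$, and that this pair lies in $W_j$. Such a pair is retained. The caps $D(y_j,3\rho)$ are disjoint, so the events $E_j$ are independent. Each has probability

$$\mu(W_j)\exp\big(-\mu\{u\in D(y_j,3\rho)\}\big)\ge c\delta^n.$$

By (3), the probability that none occurs is at most $\rho^{cC_2}$.

The admissible triples form a bounded subset of $\mathbb R^{2n+1}$, which contains a $(\rho^2/8)$-net with at most $\rho^{-C}$ elements. If $cC_2>C$, then with positive probability some $E_j$ occurs for every triple in the net. Fix such an outcome. For an arbitrary triple, the pair serving a nearest triple in the net satisfies

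$$\|u-y\|+\rho<\tfrac R4+2\rho+\tfrac{\rho^2}8<R,\qquad|\langle e,u\rangle|\le\tfrac{\delta\rho}4+\tfrac{\rho^2}8,\qquad\|v-te\|\le\tfrac\delta2+\tfrac{3\rho^2}8.$$

Since $\rho\le\delta$, (4) follows. ∎

*Proof of Theorem 3.1.* Translating and dilating $A$ amounts to adding a linear function to $f$ and multiplying by a positive constant. Thus, assume that $4\kappa\mathbb B\subset K\subset\mathbb B$ with $0<\kappa\le1/4$, and let $\theta:=\kappa/50$. For $k\ge0$, set

$$\tau_k:=2^{-k-1},\qquad s_k:=2^{-k(k+1)/2},\qquad\eta_k:=\frac{\kappa\theta}{16(k+1)^2},\qquad\delta_k:=\eta_k\tau_k.$$

Then $s_{k+1}=\tau_ks_k$, $\sum_{i\ge k}s_i\le2s_k$, and $\sum_k\eta_k<\kappa/2$.

Two variants are constructed together: the *compact variant*, for $A=K$, and the *general variant*. For the latter, fix a continuous surjection $\pi:\mathbb N^{\mathbb N}\to A$. For a finite word $\omega$, let $A_\omega$ be the image under $\pi$ of the sequences beginning with $\omega$.

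*Step 1: a tree of caps.* Each node $\nu$ of the tree has a vector $a_\nu$ and an open *core* $Z_\nu\subset\mathcal S$. The root has level $0$, vector $0$, and core $\mathcal S$. Every other node has a pair $(u_\nu,v_\nu)$, a cap $D(u_\nu,\rho_\nu)$, and the core $Z_\nu:=D(u_\nu,\theta\rho_\nu)$. In the general variant, a node of level $k\ge1$ also has a word $\omega_\nu$ of length $k-1$.

The core of a node $\nu$ of level $k$ contains disjoint *zones*. Each zone is assigned numbers $R$ and $\rho\le\delta_k$ that satisfy (3) with $\delta=\delta_k$, as follows.

In the compact variant, the only zone is $Z_\nu$, with $R:=\theta\rho_k/2$ and $\rho:=\rho_{k+1}$, where

$$\rho_k:=s_k^{\,n/(n-2)}\Lambda^{-k}(k!)^{-8}.\tag{5}$$

The left side of (3) is then $(\kappa\theta/16)^n(\theta\Lambda/2)^{n-2}(k+1)^{6n-16}$. For $\Lambda\ge1$, the right side is at most $C_2(11+\log\Lambda)(k+1)^2$. Since $n\ge3$, one sufficiently large $\Lambda$ gives (3) and $\rho_{k+1}\le\delta_k$ for all $k$.

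In the general variant, the root has the single zone $\mathcal S$, with $R:=1$. Any other node, with $r:=\theta\rho_\nu$, has the zones

$$G_j:=\{y\in\mathcal S:(1-2^{-j})r<\|y-u_\nu\|<(1-2^{-j-1})r\},\qquad j\in\mathbb N,$$

with $R:=2^{-j-2}r$. For each zone, choose $\rho\le\min\{\delta_k,R^2\}$ small enough that (3) holds.

Apply Lemma 3.5 once for each zone $G$ of $\nu$. Each resulting pair $(u,v)$ is a candidate child $\nu'$, with radius $\rho_{\nu'}:=\rho$ and vector $a_{\nu'}:=a_\nu+s_kv$. In the general variant, its word is empty if $\nu$ is the root, and is $(\omega_\nu,j)$ if $G=G_j$. The candidate is accepted exactly when

$$D(u,\rho)\subset G,\qquad a_{\nu'}+2\kappa s_{k+1}\mathbb B\subset K,\tag{6}$$

and, in the general variant,

$$\operatorname{dist}(a_{\nu'},A_{\omega_{\nu'}})\le2s_{k+1}.\tag{7}$$

Caps of the same level are disjoint, and the closure of a child's core lies in its parent's core.

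Say that $e\in\mathcal S$ *crosses* $\nu$ if $\nu$ is the root or $|\langle e,u_\nu\rangle|\le\theta\rho_\nu/4$. In that case, every zone of $\nu$ contains a cap $D(y,R)$ with $y\perp e$. This is clear for the root. Otherwise, with $r:=\theta\rho_\nu$, the great sphere $\mathcal S\cap e^\perp$ has a point within $\sqrt2\,r/4<r/2$ of $u_\nu$, which settles the compact variant. This great sphere is connected and contains the antipode of that point. It therefore has a point $y$ at distance $(1-3\cdot2^{-j-2})r$ from $u_\nu$, and then $D(y,R)\subset G_j$.

*Step 2: the function.* Let $\Phi_\nu$ be the bump of Lemma 3.4 for $(u_\nu,v_\nu,\rho_\nu)$, and define

$$g_k:=s_k\sum_{\nu\text{ of level }k+1}\Phi_\nu,\qquad f_k:=\sum_{i<k}g_i,\qquad f:=\sum_{i\ge0}g_i.$$

The bumps in $g_k$ have disjoint supports on $\mathcal S$ and gradients of norm at most $3$. Hence all finite partial sums of $g_k$ are $3s_k$-Lipschitz, and so is $g_k$. It follows that $f$ is homogeneous and Lipschitz, and that:

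- (P1) $f_k=\langle a_\nu,\cdot\rangle$ on the core of each node $\nu$ of level $k$;
- (P2) $f-f_k$ is $6s_k$-Lipschitz and vanishes at all points of $\mathcal S$ outside the caps of level $k+1$, including the boundaries of those caps.

In the compact variant each level is finite, so $g_k$ is smooth away from $0$. On $\mathcal S$, its gradient is bounded by $3s_k$ and is $(2C_1s_k/\rho_{k+1})$-Lipschitz. The $\alpha$-Hölder norm of this gradient is therefore $O(s_k\rho_{k+1}^{-\alpha})$. By (5),

$$\log_2\big(s_k\rho_{k+1}^{-\alpha}\big)=-\Big(1-\frac{\alpha n}{n-2}\Big)\frac{k^2}2+O(k\log k)\qquad(k\to\infty).$$

These norms are summable for every $\alpha<1-2/n$, so $f$ is of class $C^{1,\alpha}$ for all such $\alpha$.

*Step 3: at every $y\in\mathcal S$, the gradient exists and belongs to $A$.* Suppose first that $y$ lies in a core of every level. The corresponding nodes form a branch $(\nu_k)$. The vectors $a_{\nu_k}\in K$ converge to some $a\in K$, with $\|a-a_{\nu_k}\|\le4s_k$. By (P1) and (P2), $f-\langle a,\cdot\rangle$ is $10s_k$-Lipschitz near $y$ for every $k$. Hence $f$ is differentiable at $y$, with $\nabla f(y)=a$.

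In the general variant, the words along this branch are the initial segments of some $\xi\in\mathbb N^{\mathbb N}$. Continuity of $\pi$ and (7) give $a=\pi(\xi)\in A$.

Suppose next that $y\in Z_\nu$ for a node $\nu$ of level $k$, but that $y$ lies in no core of level $k+1$. Then $f-f_{k+1}$ has gradient zero at $y$. In the compact variant, this follows by termwise differentiation.

In the general variant, consider $z\in\mathcal S$ with $f(z)\ne f_{k+1}(z)$. It lies in a cap of level $k+2$, of radius $\rho\le R^2$, inside a zone of a node of level $k+1$. Since $y$ is outside the core of that node, $\|z-y\|\ge2R$. Comparison with a boundary point of the cap, using (P2), gives

$$|f(z)-f_{k+1}(z)|\le12\rho\le3\|z-y\|^2.$$

Together with homogeneity, this shows that $f-f_{k+1}$ has gradient zero at $y$.

Some neighborhood of $y$ meets only finitely many zones of $\nu$, so $f_{k+1}$ is smooth near $y$. Thus $\nabla f(y)$ exists. It equals $a_\nu\in\operatorname{int}K$ or, by Lemma 3.4(b), belongs to

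$$\operatorname{conv}\big(\{a_{\nu'}\}\cup(a_\nu+\kappa s_k\mathbb B)\big)+s_k\rho_{\nu'}\mathbb B$$

for some child $\nu'$ of $\nu$. By (6), or the normalization if $\nu$ is the root, $a_\nu+2\kappa s_k\mathbb B\subset K$. Together with (6) for $\nu'$, this shows that each point $p$ of the displayed convex hull satisfies $p+\kappa s_{k+1}\mathbb B\subset K$. Since $s_k\rho_{\nu'}\le\eta_ks_{k+1}<\kappa s_{k+1}$, it follows that $\nabla f(y)\in\operatorname{int}K\subset A$.

*Step 4: every $a\in A$ is attained.* In the general variant, choose $\xi$ with $\pi(\xi)=a$. Write $a=\|a\|e_0$ with $e_0\in\mathcal S$, and let $\lambda:=\|a\|+\kappa$. A branch $(\nu_k)$ will be found together with vectors $w_k=\|w_k\|e_k$, where $e_k\in\mathcal S$ crosses $\nu_k$, such that

$$a-a_{\nu_k}=s_kw_k,\qquad\|w_k-a\|\le2\kappa,\qquad\lambda\|e_k-e_0\|\le2\sum_{i<k}\eta_i.\tag{8}$$

The root satisfies these conditions with $w_0:=a$.

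Assume that they hold at level $k$. Then $\|w_k\|\le3/2$, and $t:=\|w_k\|-\tau_k\lambda$ lies in $[-2,2]$. Select the zone $G_{\xi_k}$ of $\nu_k$ if $k\ge1$ in the general variant, and the only zone otherwise. Because $e_k$ crosses $\nu_k$, (4) provides a candidate $(u,v)$ whose cap lies in this zone, with

$$|\langle e_k,u\rangle|\le\delta_k\rho,\qquad\|v-te_k\|\le\delta_k.$$

Set $w_{k+1}:=(w_k-v)/\tau_k$. Then $\|w_{k+1}-\lambda e_k\|\le\eta_k$. Consequently $\|w_{k+1}\|\ge\kappa/2$, and its direction $e_{k+1}$ satisfies $\lambda\|e_{k+1}-e_k\|\le2\eta_k$. Since $\|\lambda e_0-a\|=\kappa$,

$$\|w_{k+1}-a\|\le\eta_k+2\sum_{i<k}\eta_i+\kappa\le2\kappa.$$

The vector of the candidate is

$$a_{\nu_k}+s_kv=a-s_{k+1}w_{k+1}=(1-s_{k+1})a+s_{k+1}(a-w_{k+1}).$$

The last expression and $4\kappa\mathbb B\subset K$ give (6). The middle expression gives (7), since $a\in A_{(\xi_1,\dots,\xi_k)}$. The candidate is therefore a child $\nu_{k+1}$, and (8) holds at level $k+1$. Finally, $v\perp u$ implies

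$$|\langle e_{k+1},u\rangle|=\frac{\|w_k\|\,|\langle e_k,u\rangle|}{\tau_k\|w_{k+1}\|}\le\frac{4\eta_k\rho}{\kappa}\le\frac{\theta\rho}4,$$

so $e_{k+1}$ crosses $\nu_{k+1}$. This completes the induction.

By compactness, the cores along the branch have a common point $y$. Step 3 and (8) give $\nabla f(y)=a$. Hence $\nabla f(\mathcal S)=A$.

*Step 5: $F(f)$ is empty.* The caps of level $1$ have radius at most $1/2$. By (P2), every point of $\mathcal S$ is within distance $1$ of a zero of $f$ on $\mathcal S$. Every nonzero linear function therefore takes both signs on the zero set of $f$, so $F(f)\subset\{0\}$.

Step 4, applied with $\|a\|=3\kappa$, produces a node $\nu$ of level $1$ with $v_\nu=a-w_1/2\ne0$. On the boundary of its core, $f=\langle v_\nu,\cdot\rangle$, which takes both signs there because $v_\nu\perp u_\nu$. Thus $F(f)=\emptyset$, and Lemma 3.3(c) completes the proof. ∎

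### 3.2. Bounding the dimension under Hölder continuity

The next theorem shows that the threshold in Theorem 3.1 cannot be raised, since its bound is smaller than $n$ exactly when $\alpha>1-2/n$.

**Theorem 3.6.** *Let $n\ge2$ and $0<\alpha\le1$. Every homogeneous function $h:\mathbb R^n\to\mathbb R$ of class $C^{1,\alpha}$ satisfies*

$$\dim_{\rm H}\partial_{\rm L}h(0)\le\min\Big\{n,\frac{2(n-1)}{1+\alpha}\Big\},$$

*and some such function attains equality.*

The examples use the following case of Falconer's theorem [14]. Let $L_1,\dots,L_p$ be invertible linear maps of $\mathbb R^n$ with norms below $1/3$. For a word $\omega$ of length $k$, let $L_\omega:=L_{\omega_1}\cdots L_{\omega_k}$, with singular values $\chi_1(\omega)\ge\dots\ge\chi_n(\omega)$. Suppose that $n-1<s\le n$ and that, summing over all finite words,

$$\sum_\omega\chi_1(\omega)\cdots\chi_{n-1}(\omega)\,\chi_n(\omega)^{s-n+1}=\infty.\tag{9}$$

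Then, for almost every $(a_1,\dots,a_p)\in(\mathbb R^n)^p$, the set

$$E:=\{a_{\omega_1}+L_{\omega_1}a_{\omega_2}+L_{\omega_1}L_{\omega_2}a_{\omega_3}+\cdots:\omega\in\{1,\dots,p\}^{\mathbb N}\}$$

has Hausdorff dimension at least $s$.

*Proof of Theorem 3.6.* Put $m:=n-1$. By Lemma 3.3(c), $\partial_{\rm L}h(0)=\nabla h(\mathcal S)$. For small $r$, cover $\mathcal S$ by $O(r^{-m})$ caps $D(u,r)$. If $y\in D(u,r)$, then $\|\nabla h(u)-\nabla h(y)\|=O(r^\alpha)$. Euler's identity $\langle\nabla h(y),y\rangle=h(y)$ also gives

$$\langle\nabla h(u)-\nabla h(y),u\rangle=h(u)-h(y)-\langle\nabla h(y),u-y\rangle=O(r^{1+\alpha}).$$

The image of each cap is thus covered by $O(r^{-m})$ balls of radius $r^{1+\alpha}$. In total $O(r^{-2m})$ such balls suffice, which proves the bound.

For $\alpha=1$, the Euclidean norm attains equality. Let $\alpha<1$, and fix $s$ with $m<s<\min\{n,2m/(1+\alpha)\}$. For a large integer $N$, let $r:=1/(2N)$, and choose $N^m$ disjoint cubes $c_i+r[0,1]^m$ inside $Q:=(0,1)^m$. For any function $\psi$ on $\mathbb R^m$, define

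$$(L_i\psi)(z):=r^{1+\alpha}\psi\big((z-c_i)/r\big).$$

Identify $(v,b)\in\mathbb R^m\times\mathbb R$ with the affine function $\langle v,\cdot\rangle+b$. For a word $\omega$ of length $k\ge1$,

$$L_\omega(v,b)=\big(r^{k\alpha}v,\ r^{k(1+\alpha)}b-r^{k\alpha}\langle v,c_\omega\rangle\big)$$

with some $c_\omega\in Q$. This is a diagonal map followed by a shear, and the shear and its inverse are uniformly bounded. Up to factors depending only on $n$, the singular values are therefore $r^{k\alpha}$, repeated $m$ times, and $r^{k(1+\alpha)}$. The words of length $k$ contribute to (9) an amount comparable to $(2^{-m}r^{(1+\alpha)s-2m})^k$. For large $N$, Falconer's theorem thus provides affine functions $a_i$ with $\dim_{\rm H}E\ge s$.

Choose $\psi\in C_c^\infty(Q)$ that equals $a_i$ near the $i$th cube. Set $g:=\sum_\omega L_\omega\psi$, including the empty word. The terms of length $k$ have disjoint supports. The gradient of their sum has size $O(r^{k\alpha})$ and Lipschitz constant $O(r^{k(\alpha-1)})$. Since

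$$\sum_{k\ge0}\min\{r^{k\alpha},\,t\,r^{k(\alpha-1)}\}=O(t^\alpha),$$

$\nabla g$ is $\alpha$-Hölder continuous. For an infinite word $\omega$, termwise differentiation shows that the affine function tangent to $g$ at $\sum_kr^{k-1}c_{\omega_k}$ is $a_{\omega_1}+L_{\omega_1}a_{\omega_2}+\cdots$. The set of affine tangents of $g$ therefore contains $E$.

Repeat this construction for a sequence of values of $s$ increasing to the claimed bound. Rescale the resulting functions into disjoint subcubes of $Q$, and add them with positive coefficients that make their $C^{1,\alpha}$ norms summable. These operations change each set of tangents by an invertible linear map. The tangents of the sum $\bar g$ thus form a set whose Hausdorff dimension is at least the claimed bound.

Finally, let $h(z,t):=t\,\bar g(z/t)$ for $t>0$, and $h:=0$ elsewhere. This function is homogeneous and of class $C^{1,\alpha}$, and

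$$\nabla h(z,1)=\big(\nabla\bar g(z),\ \bar g(z)-\langle z,\nabla\bar g(z)\rangle\big)$$

is the affine tangent of $\bar g$ at $z$. ∎

### 3.3. Classifying the convex subdifferentials

The classification below is proved at the end of the subsection.

**Theorem 3.7.** *Let $A\subset\mathbb R^n$ be nonempty and convex.*

*(a) There is a function $f$, L-smooth at $0$, with $\partial_{\rm L}f(0)=A$ if and only if $A$ is a singleton or a bounded analytic set of dimension at least three. In this case $f$ can be chosen so that also $\partial_{\rm R}f(0)=A$.*

*(b) There is a function $f$, L-smooth at $0$, with $\partial_{\rm R}f(0)=A$ if and only if $A$ is compact or a bounded analytic set of dimension at least three.*

The restriction on dimension comes from the next proposition, which gives three settings in which (1) admits the improvements described in the introduction. Its quasidifferentiable case uses the following consequence of [11, Section 3]. For a nonempty compact convex set $U\subset\mathbb R^n$, let $U(\ell)$ be the set of maximizers of $\langle\ell,\cdot\rangle$ on $U$. Then, for any two such sets $U$ and $V$,

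$$\bigcup_{\ell\in\mathcal S}\big(U(\ell)-V(\ell)\big)\quad\text{has Lebesgue measure zero.}\tag{10}$$

**Proposition 3.8.** *Let $f$ be L-smooth at $x\in\mathbb R^n$, and suppose that $h:=f'(x;\cdot)$ is not linear. Assume at least one of the following:*

*(i) $\partial_{\rm L}f(x)$ has dimension at most two;*

*(ii) $f$ is quasidifferentiable at $x$;*

*(iii) $h$ is of class $C^{1,\alpha}$ for some $\alpha\in(0,1]$ with $\alpha>1-2/n$.*

*Then $\partial_{\rm L}f(x)$ is not convex. Moreover, $\partial_{\rm R}f(x)$ is convex if and only if $h$ is convex or concave, in which case $\partial_{\rm R}f(x)$ is compact.*

*Proof.* If $h=\sigma_U$ with $U$ compact and convex, then every $h_M$ is the support function of a nonempty compact convex set $U'\subset U$, and $F(h_M)=U'$. Lemma 3.3(a) gives

$$\partial_{\rm R}\sigma_U(0)=U.\tag{11}$$

The concave case follows by changing signs. It remains to show that $\partial_{\rm L}f(x)$ is not convex, and that convexity of $\partial_{\rm R}f(x)$ forces $h$ to be convex or concave.

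Write the affine hull of $\partial_{\rm L}f(x)$ as $b+P^{\rm T}\mathbb R^d$, where $P$ has orthonormal rows. Wherever $h$ is differentiable, its gradient belongs to $\partial_{\rm L}f(x)$. By Rademacher's theorem, $d\ge1$ and $h=\langle b,\cdot\rangle+g\circ P$, with $g:=(h-\langle b,\cdot\rangle)\circ P^{\rm T}$. Each of (i)–(iii) passes to $g$. By Lemma 3.3(b), it may thus be assumed that $d=n$. If $n=1$, then $\partial_{\rm L}f(x)$ consists of two points and $h$ is convex or concave, so let $n\ge2$.

Let $\Sigma$ be the union of the sets $F(h_M)$ over all nonempty orthonormal lists. Then $\partial_{\rm L}f(x)\subset\Sigma$ and $\partial_{\rm R}f(x)=F(h)\cup\Sigma$. In each case, $\Sigma$ will be shown to be Lebesgue null.

In case (i), $n=2$. Let $u(t):=(\cos t,\sin t)$ and $\gamma:=h\circ u$. This Lipschitz function has one-sided derivatives $\gamma'_\pm$ everywhere. By Definition 2 and the proof of Lemma 3.3(a), $\Sigma$ is the image of

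$$\{(t,\lambda):\lambda\text{ lies between }\gamma'_-(t)\text{ and }\gamma'_+(t)\}$$

under the locally Lipschitz map $(t,\lambda)\mapsto\gamma(t)u(t)+\lambda u'(t)$ of $\mathbb R^2$. The displayed set is Borel, and its section at almost every $t$ is a single point. Hence it and its image are null.

In case (ii), write $h=\sigma_U-\sigma_V$. If $M$ begins with $\ell\in\mathcal S$, then $h_M=\sigma_{U'}-\sigma_{V'}$ for nonempty compact convex sets $U'\subset U(\ell)$ and $V'\subset V(\ell)$. If $a\in F(h_M)$, then $a+V'\subset U'$ or $U'\subset a+V'$. Either inclusion gives $a\in U(\ell)-V(\ell)$, so (10) applies.

In case (iii), $\Sigma=\nabla h(\mathcal S)$ has Hausdorff dimension less than $n$ by Theorem 3.6.

Since $\partial_{\rm L}f(x)$ is null and its affine hull is $\mathbb R^n$, it is not convex. Suppose that $\partial_{\rm R}f(x)$ is convex. It has nonempty interior, so $\partial_{\rm R}f(x)\setminus\Sigma$ is dense in it. Since $F(h)$ is closed, $\partial_{\rm R}f(x)=F(h)$. Only one of the two parts of $F(h)$ is nonempty; after a change of sign, assume that it consists of linear minorants. For almost every $y$, one has $\nabla h(y)\in F(h)$, and so

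$$h(y)=\langle\nabla h(y),y\rangle\le\sigma_{F(h)}(y)\le h(y).$$

By continuity, $h=\sigma_{F(h)}$ is convex. ∎

*Proof of Theorem 3.7.* Let $f$ be L-smooth at $0$, with $h:=f'(0;\cdot)$. Both subdifferentials are bounded, because the functions $h_M$ have a common Lipschitz bound. For lists of a fixed length, $(M,z)\mapsto h_M(z)$ is Borel measurable, by induction from

$$h_{(M,m)}(z)=\lim_{j\to\infty}j\big(h_M(m+z/j)-h_M(m)\big).$$

The inequalities defining $F(h_M)$ need only be checked at rational points, so $\{(M,a):a\in F(h_M)\}$ is Borel. Projecting and taking the union over all lengths shows that $\partial_{\rm R}f(0)$ is analytic. Restricting to spanning lists shows the same for $\partial_{\rm L}f(0)$.

Suppose that one of these subdifferentials equals $A$, and that $A$ has dimension at most two. If $h$ is linear, then $A$ is a singleton. Otherwise, Proposition 3.8(i) applies, since $\partial_{\rm L}f(0)\subset A$. It excludes $A=\partial_{\rm L}f(0)$ and shows that $A=\partial_{\rm R}f(0)$ is compact. This proves necessity in (a) and (b).

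Conversely, singletons are realized by linear functions, and compact convex sets are Rubinov subdifferentials by (11). Let $A$ be bounded and analytic, of dimension $d\ge3$. Write $A=b+P^{\rm T}A'$, where $A'\subset\mathbb R^d$ and $P$ has orthonormal rows. The closure of $A'$ is a convex body whose interior lies in $A'$, by convexity. Theorem 3.1 provides $g$ with $\partial_{\rm L}g(0)=\partial_{\rm R}g(0)=A'$. By Lemma 3.3(b), both subdifferentials of $\langle b,\cdot\rangle+g\circ P$ at $0$ equal $A$. ∎

## 4. Conclusion

Proposition 3.8 sharpens the inclusions (1) for L-smooth functions in the plane, under quasidifferentiability, and above the Hölder exponent $1-2/n$. In these settings the three sets in (1) coincide only at points of differentiability. Theorem 3.1 shows that this sharpening fails for $n\ge3$ at every smaller exponent, where the three sets can equal any convex body. Without a regularity requirement, Theorem 3.7 shows that boundedness and analyticity are the only restrictions on a convex subdifferential of dimension at least three.

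At $\alpha=1-2/n$, with $n\ge3$, Theorem 3.6 provides L-subdifferentials of full Hausdorff dimension. Whether they can have positive volume or interior points at this exponent is left open.
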